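# ERROR BOUNDS FOR SECANT-TYPE METHODS WITH FINITE STORAGE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider methods for one real equation which evaluate $f,\dots,f^{(r-1)}$ at one point per step, follow fixed semialgebraic rules in exact arithmetic, and keep $s$ real numbers between steps. No such method has the order $r+1$ that unlimited storage permits. For $r=1$ the supremum of the attainable orders is $2-\Theta(2^{-s/2}/s)$, and the storage of the secant method suffices for order $\sqrt3$. For each $r\ge2$ the loss of order is $(r+1)^{-s/2}$ to within a factor $O(s)$.

AMS Subject Classification (2020): Primary 65H05. Secondary 65Y20, 14P10

Key Words: Secant method, Iteration with memory, Maximal order, Storage

## I. Introduction

Our starting point is the secant method

$$x_{n+1}=x_n-\delta f(x_{n-1},x_n)^{-1}f(x_n) \tag{1}$$

for a simple root $x^*$ of a real equation

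$$f(x)=0, \tag{2}$$

where $\delta f$ is the divided difference. A step of (1) needs one new value of $f$ and hands on three numbers, $x_n$, $f(x_n)$ and $x_{n+1}$.

Sharp error bounds for (1), valid also in Banach spaces, are due to Potra [9] and to Potra and Pták [10]. Argyros [3] sought finer ones by applying Potra's theorem afresh to each triplet $(f,x_{n-1},x_n)$. This is possible because the method remembers nothing else. No such refinement can raise the order $(1+\sqrt5)/2$, which is exact for a quadratic. We therefore ask which error bounds become possible when a method is free to choose the $s$ numbers that it remembers.

The classical theory measures memory by the number of old points. Suppose that $f,\dots,f^{(r-1)}$ are evaluated at each step. Traub [12] showed that the order of interpolation at the last $k$ points increases to $r+1$ with $k$. Under regularity assumptions, Rissanen [11], for (1), and Woźniakowski [14] showed that the data at these points permit no higher order. Brent, Winograd and Wolfe [5] proved that $r+1$ is the best order when all points are kept. The corresponding conjecture of Kung and Traub [7] for methods without memory was proved by Colbrook [6]. These results do not decide whether finite storage suffices for order $r+1$, since a single stored number may depend on the whole past.

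Here we show that it does not, provided that the rules of the method are fixed and semialgebraic. Some restriction is needed, because arbitrary rules could pack the whole past into the digits of one number. For derivative-free methods we find the least loss of order to within a constant factor. For $r\ge2$ our bounds differ by a factor $O(s)$.

The classical methods turn out to waste storage. Without derivatives, $2k-1$ numbers give the order $(2^k-1)^{1/k}$. With derivatives, $2k-1$ numbers give the order of Hermite interpolation at $k$ points, however large $r$ is.

The last section compares the new method with three stored numbers and the method (1) on the example of [3].

## II. Error estimates for methods with finite storage

Put $I=[-1,1]$ and $b=r+1$, where $r\ge1$. A mapping is *semialgebraic* if its graph is described by finitely many polynomial equations and inequalities. Every rule made of finitely many arithmetic operations, comparisons and root extractions is of this kind.

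**Definition 1.** *A method of type $(r,s)$ consists of a finite set $\Sigma$ of modes and semialgebraic mappings*

$$X\colon\Sigma\times\mathbb R^s\to I,\qquad U\colon\Sigma\times\mathbb R^s\times\mathbb R^r\to\Sigma\times\mathbb R^s .$$

*From an initial state $\xi_0$ it generates*

$$x_n=X(\xi_n),\qquad \xi_{n+1}=U\bigl(\xi_n,f(x_n),\dots,f^{(r-1)}(x_n)\bigr). \tag{3}$$

Continuity is not required. Only the numbers kept from one evaluation to the next are counted, and scratch work within a step is free. The secant method has type $(1,3)$.

For an entire function put $\|f\|=\max_{|z|\le2}|f(z)|$. A *test class* is a set

$$\mathcal F=\{f\text{ real entire}:\|f-f_0\|\le\kappa\},$$

where $f_0$ is a real polynomial and $\kappa>0$. We require that every member has a zero $x^*\in I$ and that $|f'|$ is bounded away from zero on $I$, uniformly on $\mathcal F$.

**Definition 2.** *A method has order $\rho$ if, for some initial state and some test class $\mathcal F$,*

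$$\limsup_{n\to\infty}|x_n-x^*|^{1/\rho^n}<1\quad\textit{for all } f\in\mathcal F .$$

*The supremum of the orders of methods of type $(r,s)$ is denoted by $\rho_r(s)$.*

Let $\tau_{r,k}$ be the positive root of $t^k=r(t^{k-1}+\dots+t+1)$. We recall the known results for comparison only.

**Theorem 1** ([12], [5]). *For $rk\ge2$, inverse Hermite interpolation at the last $k$ points has order $\tau_{r,k}<b$. If all previous points may be used, the maximal order is $b$.*

Our main result is the following.

**Theorem 2.** *For every $r\ge1$ there is $c_r>0$ such that, for all $s\ge3$,*

$$c_1\frac{2^{-s/2}}{s}\le 2-\rho_1(s)\le 6\,\frac{2^{-s/2}}{s}, \tag{4}$$

$$c_r\frac{b^{-s/2}}{s}\le b-\rho_r(s)\le b^{1-s/2},\qquad r\ge2. \tag{5}$$

It will follow from two a priori estimates, Theorems 3 and 4, and from a lower bound on the error, Theorem 5.

In Theorems 3 and 4, $x^*$ is a simple zero in the interior of $I$. We write $\varphi$ for the local inverse of $f$ and put $y_n=f(x_n)$, so that $\varphi(y_n)=x_n$ and $\varphi(0)=x^*$. All constants, and the meaning of "sufficiently close", depend only on $r$, $k$, the radius of a neighbourhood of $x^*$, and bounds there for $1/|f'|$ and for the derivatives assumed to exist. If some $y_n$ vanishes, the method repeats $x_n$ from then on. Where a formula is undefined or leaves $I$, any fixed value may be substituted. This does not happen near the root.

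**Theorem 3.** *Let $k\ge2$ and $\rho=(2^k-1)^{1/k}$. There is a method of type $(1,2k-1)$ such that, for $f\in C^{2k-1}$ and $x_0$ sufficiently close to $x^*$,*

$$|x_n-x^*|\le\bigl(C|x_0-x^*|\bigr)^{\rho^{\,n-2k}},\qquad n=0,1,2,\dots \tag{6}$$

Proof. Write $[G]_m$ for the Taylor polynomial of degree $m$ of $G$ at $0$. The method works in cycles of $k$ evaluations. Cycle $0$ uses the points $x_0+jf(x_0)$, $0\le j<k$.

At the end of a cycle, let $P$ be the polynomial of degree at most $k-1$ which interpolates $\varphi$ at the $k$ values $y_j$ of that cycle. Put

$$w=\Bigl[\prod_j(1-y/y_j)\Bigr]_{k-1},$$

and discard the pairs $(x_j,y_j)$. The next cycle performs the following step for $m=k-1,k-2,\dots,0$. It evaluates $\bar y=f(\bar x)$ at $\bar x=P(0)$ and keeps this pair. If $m\ge1$, it replaces $P$ and $w$ by

$$P^+=\Bigl[P+\frac{\bar x-P(\bar y)}{w(\bar y)}\,w\Bigr]_{m-1},\qquad w^+=\bigl[(1-y/\bar y)\,w\bigr]_{m-1}. \tag{7}$$

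Before step $m$ the two polynomials occupy $2m+1$ numbers, since $w(0)=1$. The pairs occupy $2(k-1-m)$ numbers. The total is $2k-1$.

For the analysis put $W(y)=\prod(y_j-y)$, the product being taken over the preceding cycle and the completed part of the current one. Put $\eta=W(0)$. We claim that before step $m$

$$\eta w=[W]_m,\qquad [\varphi]_m-P=[Wh]_m, \tag{8}$$

where $h$ is a polynomial of degree at most $m$ with bounded coefficients.

For $m=k-1$ this is the remainder formula of interpolation. The coefficients of $h$ are then, up to sign, divided differences of $\varphi$ of orders $k,\dots,2k-1$.

Assume (8). Its constant term gives $x^*-\bar x=\eta h(0)$, so $\bar y=O(\eta)$. Since $\eta$ has at least two small factors, $\bar y/y_j$ is small for each of its factors $y_j$. Thus the values in a cycle are distinct, and $W(\bar y)/\eta$ is close to $1$. For $m\ge1$, (8) gives

$$\bar x-P(\bar y)=W(\bar y)h(\bar y)+O(\bar y^{m+1}),\qquad \eta w(\bar y)=W(\bar y)+O(\bar y^{m+1}).$$

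As $\bar y^{m+1}=O(\eta\bar y^m)$, it follows that

$$\gamma\equiv\frac{\bar x-P(\bar y)}{\eta w(\bar y)}=h(\bar y)+O(\bar y^m).$$

We have $P^+=[P+\gamma W]_{m-1}$. Hence (8) holds for $m-1$, with $(\bar y-y)W$ in place of $W$ and with

$$h^+=\frac{h(y)-h(\bar y)}{\bar y-y}+\Bigl[\frac{h(\bar y)-\gamma}{\bar y-y}\Bigr]_{m-1}.$$

The first term has bounded coefficients. In the second, the coefficient of $y^l$ is $O(\bar y^{m-l-1})$, which is bounded for $l\le m-1$. The argument starts anew in each cycle, so the constants do not accumulate. This proves (8).

Let $\eta_\nu$ be the product of the values of cycle $\nu$. By induction, the $i$-th value of the next cycle is $O(\eta_\nu^{2^{i-1}})$. For a large constant $C_1$ we therefore have

$$C_1|\eta_{\nu+1}|\le(C_1|\eta_\nu|)^{2^k-1},$$

and all errors in cycle $\nu+1$ are at most $C_1|\eta_\nu|$. The errors in cycle $0$ are $O(|x_0-x^*|)$. Thus the points stay near $x^*$, and (6) follows. ∎

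**Theorem 4.** *Let $r\ge2$, $k\ge1$ and $\tau=\tau_{r,k}$. There is a method of type $(r,2k-1)$ such that, for $f\in C^{rk+1}$ and $x_0$ sufficiently close to $x^*$,*

$$|x_n-x^*|\le\bigl(C|x_0-x^*|\bigr)^{\tau^{\,n-k}},\qquad n=0,1,2,\dots \tag{9}$$

Proof. Let $\varphi_t$ be the Taylor coefficients of $\varphi$ at $0$. A *relation of level $N$* consists of coefficients $\ell_0,\dots,\ell_N$ with $\ell_N=1$, and a value $\beta$. Its *error* is $|\sum_t\ell_t\varphi_t-\beta|$. At level $0$ the value is an approximation of $x^*$.

The data at a point with $f$-value $y\ne0$ are used to lower the level by $r$. Let $S$ be the polynomial of degree less than $r$ such that $S(t)=\ell_ty^{N-t}$ for $N-r<t\le N$. Put $\chi=S(N-r)-\ell_{N-r}y^r$, and

$$\ell_t^+=\frac{y^r}{\chi}\bigl(S(t)y^{t-N}-\ell_t\bigr),\qquad \beta^+=\frac{y^r}{\chi}\Bigl(y^{-N}S\bigl(y\tfrac{d}{dy}\bigr)\varphi(y)-\beta\Bigr). \tag{10}$$

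Then $\ell^+_{N-r}=1$, and $\ell_t^+=0$ for $N-r<t\le N$. The value $\beta^+$ involves only $\varphi(y),\dots,\varphi^{(r-1)}(y)$, which are rational functions of the point and its data.

For each $T\ge1$ put $T_0=\max(0,T-k)$. Start from the relation of level $r(T-T_0)$ whose lower coefficients and value are zero. Apply (10) with $y_{T_0},\dots,y_{T-1}$ in turn, and let $x_T$ be the final value.

The coefficients of a relation depend only on the $y_j$ used, so they can be recomputed at each step. Before the evaluation at $x_n$ it suffices to store $y_{n-k+1},\dots,y_{n-1}$ and the current values $\beta$ for $T=n,\dots,n+k-1$. These are $2k-1$ numbers.

Consider a relation of level $N$ which has undergone $u$ steps, the last with $y_{n-1}$. Put $\eta=\prod_{j=n-u}^{n-1}|y_j|^r$. We prove by induction on $n$ that

$$|\ell_{N-i}|\le C_u|y_{n-1}|^{-i},\qquad \text{error}\le C_u\eta. \tag{11}$$

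For $u=0$ the lower coefficients vanish and the error is bounded. For the relation that produced $x_n$, $n\ge1$, (11) gives

$$y_n=O\Bigl(\prod_{j=\max(0,n-k)}^{n-1}|y_j|^r\Bigr). \tag{12}$$

In particular, $y_n=O(y_{n-1}^2)$. For each relation still in progress we also have $|y_n|\le C C_u\eta$. Indeed, the product in (12) either equals $\eta$ and comes from a relation with the same $u$, or has a further small factor which absorbs its constant.

Now apply (10) with $y=y_n$. The numbers $\ell_{N-i}y^i$ are small for $i\ge1$, so $S$ has bounded coefficients. Since the $r$-th difference of $S$ vanishes,

$$\chi=(-1)^{r-1}\sum_{i=0}^r(-1)^i\binom ri\ell_{N-i}y^i,$$

and $|\chi|\ge\frac12$. The first estimate in (11) follows for $\ell^+$. Taylor's formula gives

$$y^{-N}S\bigl(y\tfrac d{dy}\bigr)\varphi(y)=\sum_{t\le N}S(t)\varphi_ty^{t-N}+O(y).$$

Hence the new error is $O\bigl(|y|^r(|y|+\eta)\bigr)=O(|y|^r\eta)$. This proves (11), with $C_{u+1}$ determined by $C_u$.

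By (12), the numbers $E_n=C'|y_n|$ satisfy $E_n\le\prod_{j=\max(0,n-k)}^{n-1}E_j^r$ when $C'$ is large. If $E_0$ is small, induction gives $E_n\le E_0^{\tau^{n-k}}$, and (9) follows. ∎

We turn to the lower bound. Let $s\ge2$, and put

$$m=\lfloor s/2\rfloor+3r-2,\qquad M=3m+6,\qquad \varepsilon=b^{-m-6}. \tag{13}$$

**Theorem 5.** *For every method of type $(r,s)$, every initial state and every test class $\mathcal F$, there are $f\in\mathcal F$ and $C>0$ such that*

$$|x_n-x^*|\ge\exp(-C\bar\rho^{\,n})\quad\textit{for all } n,\qquad\textit{where}\quad \bar\rho=b-\frac{b^{-m-5}}{12(m+2)}. \tag{14}$$

The function will be built in blocks of $M$ steps. As in [5], each block adds to it a polynomial which vanishes at all earlier points. The use of differentials to count transmitted real numbers goes back to Abelson [1]. We also need two standard facts.

(S1) The domain of a semialgebraic mapping splits into finitely many semialgebraic $C^2$ submanifolds, on each of which the mapping is $C^2$ ([13], Chapter 7).

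(S2) Let a subset of $\mathbb R$ be defined by a first-order formula with a fixed number of variables and of real polynomials, all of degree at most $B$, where $B\ge2$. Then it is a union of at most $B^C$ points and intervals, where $C$ does not depend on the polynomials ([4], Chapter 11).

**Proposition 1.** *Let a fixed number of functions on an open unit cube of fixed dimension be defined by formulas as in* (S2). *Outside any given null set there is a point at which each of these functions $\phi$ is differentiable and satisfies*

$$|\phi|>e^{B^2}\quad\textit{or}\quad|\nabla\phi|\le B^C\bigl(|\phi|+e^{-B^2}\bigr). \tag{15}$$

Proof. Restrict $\phi$ to a line parallel to the $i$-th axis. The points near which it is neither constant nor continuous and strictly monotone form a finite set, to which (S2) applies. So there are at most $B^C$ intervals of monotonicity. On each of them the integral of

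$$|\partial_i\phi|\big/\bigl(|\phi|+e^{-B^2}\bigr)$$

over the set $\{|\phi|\le e^{B^2}\}$ is $O(B^2)$, by a change of variable. Sum over $i$ and $\phi$, and apply Fubini's theorem. The resulting integrand has mean at most $B^C$, with a larger $C$. It is therefore at most $B^C$ on a set of positive measure. ∎

Fix the method and $\mathcal F$. Call $(f_*,\Omega,B)$ *admissible* if the following conditions hold.

(a) $f_*$ and $\Omega$ are real polynomials of degree at most $\sqrt B$, and $\|f_*-f_0\|\le\kappa/2$.

(b) All zeros of $\Omega$ lie in $I$, and its leading coefficient has modulus at most $e^{-2\sqrt B}$.

(c) $|\Omega(\zeta_*)|=e^{-B}$, where $\zeta_*$ is the zero of $f_*$ in $I$.

Let $\mathcal P$ be the cube of polynomials of degree at most $rM$ with coefficients in $(0,1)$. For $p\in\mathcal P$ put $f=f_*+\Omega p$. If $B$ is large, then $\|\Omega p\|\le e^{-\sqrt B/2}$, so that $f\in\mathcal F$. Let $\zeta$ be its zero in $I$. We have

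$$|\zeta-\zeta_*|\le Ce^{-B},\qquad |\alpha-\zeta_*|\ge e^{-B+\sqrt B}\quad\text{for every zero }\alpha\text{ of }\Omega. \tag{16}$$

The first inequality comes from $f(\zeta_*)=O(e^{-B})$. The second comes from $e^{-B}\le e^{-2\sqrt B}2^{\sqrt B}|\alpha-\zeta_*|$. For large $B$ they imply

$$\tfrac12e^{-B}\le|\Omega(x)|\le2e^{-B}\quad\text{whenever}\quad|x-\zeta|\le e^{-B}. \tag{17}$$

**Proposition 2.** *There is $B_*$ with the following property. Let $(f_*,\Omega,B)$ be admissible with $B\ge B_*$, and let $\xi_0$ be any state. Then for some $p\in\mathcal P$ the points generated from $\xi_0$ for $f=f_*+\Omega p$ satisfy*

$$|\Omega(\zeta)|\prod_{j<M}|x_j-\zeta|^r\ge\exp\bigl(-b^M(1-\varepsilon/2)B\bigr). \tag{18}$$

Informally, a method which violates (18) must know, after $2m$ steps, about $m$ facts on the Taylor coefficients of $f$. It must also know the positions of its last $m$ points. It cannot store both.

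Proof. *Step 1. A perturbation which the stored numbers do not detect.* The states $\xi_j$, the points $x_j$, the values $y_j=f(x_j)$ and the polynomials

$$\omega_j(x)=\prod_{i<j}(x-x_i)^r$$

are semialgebraic functions of $p$. Apply (S1) to $X$ and $U$. Outside a closed null set, the modes and the submanifolds visited in $M$ steps are locally constant in $p$. There our functions are $C^2$ and the chain rule applies.

For a polynomial $h$ of degree at most $rM$, let $D_h$ be the derivative with respect to $p$ in the direction $h$. Then

$$D_hy_j=f'(x_j)D_hx_j+\Omega(x_j)h(x_j). \tag{19}$$

The space $K_j=\{h:D_h\xi_j=0\}$ has codimension at most $s$, and $K_0$ is the whole space. If $h\in K_j$, then $D_hx_j=0$. If in addition $(x-x_j)^r$ divides $h$, then $D_h$ annihilates all the data at $x_j$, so that $h\in K_{j+1}$. In particular, the multiples of $\omega_j$ lie in $K_j$.

Put $N=2m$ and $L=r(m+6)$. List the points $x_N,\dots,x_{M-1}$, each $r$ times, as $z_0,\dots,z_{L-1}$. When $x_0,\dots,x_{M-1}$ are distinct, define

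$$\pi_l=\prod_{t<l}(x-z_t),\qquad u_l(h)=(h/\omega_N)[z_0,\dots,z_l],$$

where the brackets denote a divided difference. We look for

$$g=q+\sum_{j=m}^{N-1}\lambda_j\omega_j,\qquad\deg q<rm, \tag{20}$$

such that

$$g\in K_N,\qquad u_l(g)=0\quad\text{for all } l<L\text{ not divisible by } r. \tag{21}$$

There are $rm+m$ unknowns and $s+(r-1)(m+6)$ homogeneous linear equations. By (13) the unknowns are more numerous. Choose the lexicographically largest solution $(q,\lambda)$ of Euclidean norm $1$. Where the construction does not apply, set $g$ and all $u_l(g)$ equal to zero. Then $g$ is a semialgebraic function of $p$.

*Step 2. Orders of magnitude.* Suppose that the proposition fails along a sequence of data with $B\to\infty$. For each member apply Proposition 1 to the functions $x_j$, $y_j$, $u_l(g)$ and the coefficients of $g$ and $\omega_N$. Their defining formulas have a fixed shape and involve degrees at most $B$. Choose the point $p$ outside the null set of Step 1, and so that all these functions are $C^2$ near it.

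Fix a free ultrafilter on the sequence. For a quantity $\phi$ evaluated at the chosen points, put

$$v(\phi)=\lim\bigl(-B^{-1}\log|\phi|\bigr).$$

All quantities below have $v>-\infty$. The function $v$ turns products into sums. On a finite sum it is at least the minimum over the terms, with equality if only one term attains the minimum.

For a polynomial of bounded degree, $v$ denotes the minimum over its coefficients. Its Taylor coefficients at $\zeta$ give the same minimum. By (15), each function $\phi$ on our list satisfies

$$v(D_h\phi)\ge v(h)+v(\phi). \tag{22}$$

Put

$$a_j=v(x_j-\zeta)=v(y_j)\ge0,\qquad A_j=1+r\sum_{i<j}a_i .$$

We claim that $a_j\le A_j$. Otherwise take the first $j$ with $a_j>A_j$. Then $a_j$ exceeds $1$ and all earlier $a_i$, and (17) gives $v(\Omega(x_j)\omega_j(x_j))=A_j$. By (19) this product equals $D_{\omega_j}y_j$, which contradicts (22).

Thus $d_j=A_j-a_j\ge0$. From $A_{j+1}=bA_j-rd_j$ we get

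$$A_j=b^j\Bigl(1-\frac rb\sum_{i<j}b^{-i}d_i\Bigr).$$

The failure of (18) gives $A_M\ge b^M(1-\varepsilon/2)$. Since $r/b\ge\frac12$, we obtain $\sum_{i<M}b^{-i}d_i\le\varepsilon$. Consequently, for $j<M$,

$$(1-\varepsilon)b^j\le a_j\le A_j\le b^j,\qquad d_0+\dots+d_j\le\varepsilon b^j. \tag{23}$$

The $a_j$ are therefore strictly increasing, and $a_1>1$. Hence the points are distinct, the construction of $g$ applies, and

$$v(x_i-x_j)=a_i\quad(i<j),\qquad v\bigl(\Omega(x_j)\omega_i(x_j)\bigr)=A_i\quad(i\le j,\ j\ge1). \tag{24}$$

We abbreviate $\sigma=\varepsilon b^N=b^{m-6}$ and $\mu=b^m/2$.

*Step 3. The low Taylor coefficients of $g$ are small.* For every $h\in K_N$ and $0\le i\le m+5$ we have

$$v(u_{ri}(h))\ge\min\Bigl\{v(h),\ \min_{l<ri}v(u_l(h))\Bigr\}-d_{N+i}. \tag{25}$$

To see this, put $\tilde h=h-\omega_N\sum_{l<ri}u_l(h)\pi_l$. This polynomial lies in $K_N$. By Newton's interpolation formula it is divisible by $\pi_{ri}$, so it lies in $K_{N+i}$. The same formula and (19) give

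$$D_{\tilde h}y_{N+i}=\Omega(x_{N+i})\,\omega_{N+i}(x_{N+i})\,u_{ri}(h).$$

Now (25) follows from (22) and (24).

Since $v(g)\ge0$, the relations (21), (23) and (25) yield

$$v(u_l(g))\ge-b^{\lfloor l/r\rfloor}\sigma\ge-b^{N-1},\qquad l<L. \tag{26}$$

Newton's formula then gives

$$g=\sum_{i=0}^{m+5}u_{ri}(g)\,\omega_{N+i}+\pi_LR,\qquad v(R)\ge-b^{N-1}. \tag{27}$$

The bound for the polynomial $R$ holds because $\pi_L$ is monic with bounded coefficients.

Write $h_t$ for the $t$-th Taylor coefficient of $h$ at $\zeta$, and let $t<rm$. For $j\ge m$, each product occurring in $(\omega_j)_t$ contains a factor $\zeta-x_i$ with $i\ge j-m$. Thus

$$v((\omega_j)_t)\ge a_{j-m}. \tag{28}$$

All Taylor coefficients of $\pi_L$ except the leading one have $v\ge a_N$. By (23), both $a_{m+i}-b^i\sigma$ and $a_N-b^{N-1}$ are at least $\mu$. Hence (27) gives

$$v(g_t)\ge\mu,\qquad t<rm. \tag{29}$$

*Step 4. The last $m$ points hardly move.* Regard $D=D_g$ and $\partial=D_{\omega_N}$ as vector fields near $p$, acting on polynomials coefficientwise. We shall prove

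$$v(Dx_j)\ge2a_j,\qquad m\le j<N. \tag{30}$$

Both fields annihilate $\xi_N$, and so does their commutator. Therefore

$$g^*=D\omega_N-\partial g\in K_N,$$

and $v(g^*)\ge0$ by (22).

We first estimate the contribution of $\partial g$. Let $l\le r(m+3)$ and $G=g/\omega_N$. Since $\partial\omega_N=0$,

$$\partial\bigl(u_l(g)\bigr)=u_l(\partial g)+\sum_{t\le l}(\partial z_t)\,G[z_0,\dots,z_l,z_t]. \tag{31}$$

By (19), (22) and (24), $v(\partial z_t)\ge a_N$. By (27), $G$ is the sum of $\pi_LR/\omega_N$ and a polynomial with $v\ge-b^{N-1}$.

Apply Leibniz's rule to $\pi_LR/\omega_N$. At the points $z_t$, each linear factor of $\pi_L$ has $v\ge a_N$. For $j<N$, a divided difference of order $i$ of $1/(x-x_j)$ has $v=-(i+1)a_j\ge-a_j-ia_N$. A divided difference of order $l+1$ of the product therefore has

$$v\ge v(R)+(L-l-1)a_N-A_N\ge v(R),$$

because $L-l-1\ge2$. So every term of the sum in (31) has $v\ge a_N-b^{N-1}>0$. By (22) and (26) we conclude that

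$$v(u_l(\partial g))\ge-b^{\lfloor l/r\rfloor}\sigma,\qquad l\le r(m+3). \tag{32}$$

The contribution of $D\omega_N$ is explicit:

$$u_l(D\omega_N)=r\sum_{j<N}\frac{Dx_j}{(x_j-z_0)\cdots(x_j-z_l)}. \tag{33}$$

The minimum of $v$ over the terms of (33) is

$$\psi(l)=\min_{j<N}\{v(Dx_j)-(l+1)a_j\}.$$

This function decreases with $l$. Since the $a_j$ increase, every minimizing index at $l$ is at least as large as every minimizing index at a smaller argument. Let $j_i$ be the largest minimizing index at $l=ri$.

Suppose that (30) fails. Then $\psi(l)<-(l-1)a_m$ for $l\ge2$. By (22), $v(Dx_j)\ge0$ for all $j$. Hence a minimizing index at $l\ge2$ has $a_j>a_m/3>b^{m-2}$, and so $j_2\ge m-1$. We show by induction that

$$j_i\ge m-3+i,\qquad 2\le i\le m+3. \tag{34}$$

Assume (34) for some $i<m+3$, and put $l=r(i+1)$. By (23), $a_{j_i}>2b^{i+1}\sigma$. Therefore

$$\psi(l)\le\psi(l-1)-a_{j_i}<\psi(l-1)-2b^{i+1}\sigma. \tag{35}$$

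Since $\psi(l-1)<0$, (32) and (33) give $v(u_{l'}(g^*))\ge\psi(l-1)-b^i\sigma$ for all $l'<l$. Apply (25) to $g^*$, using $d_{N+i+1}\le b^{i+1}\sigma$. Together with (35), this gives $v(u_l(g^*))>\psi(l)$. By (32) and (35) we also have $v(u_l(\partial g))>\psi(l)$.

Thus the sum (33) has $v>\psi(l)$, and at least two of its terms attain the minimum. Both indices are at least $j_i$, so $j_{i+1}>j_i$. This proves (34). For $i=m+3$ it says that $j_i\ge N$, which is impossible. Hence (30) holds.

*Step 5. The contradiction.* Let $m\le j<N$, and write

$$g(x_j)=g(x_N)+(x_j-x_N)\,g[x_j,x_N].$$

Since $\Omega(x_N)g(x_N)=Dy_N$, we have $v(g(x_N))\ge a_N-1$. By (29),

$$v(g[x_j,x_N])\ge\min\{v(g_1),a_j\}\ge\mu .$$

Moreover, $v(\Omega(x_j))=1$ and $a_N\ge a_j+\mu$. With (19) and (30), these estimates give

$$v(Dy_j)\ge a_j+\mu .$$

On the other hand, $D_{\omega_i}y_j=0$ for $i>j$. So (20) gives

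$$Dy_j=D_qy_j+\sum_{m\le i<j}\lambda_iD_{\omega_i}y_j+\lambda_j\Omega(x_j)\omega_j(x_j).$$

Put $\mu'=\min\{\mu,v(q)\}$. By (22) and (24),

$$v(\lambda_j)\ge\min\Bigl\{\mu',\ \min_{m\le i<j}v(\lambda_i)\Bigr\}-d_j.$$

By induction and (23),

$$v(\lambda_j)\ge\mu'-\varepsilon b^j. \tag{36}$$

For $t<rm$ we have $q_t=g_t-\sum_j\lambda_j(\omega_j)_t$. Since $a_{j-m}-\varepsilon b^j\ge\frac12$, the estimates (28), (29) and (36) yield $v(q)\ge\min\{\mu,\mu'+\frac12\}$. This forces $v(q)\ge\mu$.

Now (36) gives $v(\lambda_j)\ge\mu-\sigma>0$ for all $j$. So every coordinate of the unit vector $(q,\lambda)$ tends to zero along the ultrafilter, which is impossible. ∎

Proof of Theorem 5. Put $\theta=b^M(1-\varepsilon/4)$ and $B_\nu=B_0\theta^\nu$, with $B_0$ large. Start with the polynomial $f_0$ that defines $\mathcal F$, the constant $\Omega_0=e^{-B_0}$ and the given initial state.

Suppose that $(f_\nu,\Omega_\nu,B_\nu)$ is admissible, and let $\zeta_\nu$ be the zero of $f_\nu$ in $I$. Apply Proposition 2 with the current state. It gives $p_\nu$, a block of $M$ points and a new state. Put

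$$f_{\nu+1}=f_\nu+\Omega_\nu p_\nu,\qquad \Omega_{\nu+1}=\gamma_\nu\,\Omega_\nu\prod_{\text{block}}(x-x_j)^r,$$

where $\gamma_\nu>0$ is chosen so that $|\Omega_{\nu+1}(\zeta_{\nu+1})|=e^{-B_{\nu+1}}$. By (18),

$$\gamma_\nu\le\exp(-b^M\varepsilon B_\nu/4)\le\exp\bigl(-2\sqrt{B_{\nu+1}}\bigr).$$

The degrees grow linearly in $\nu$, and $\sum_\nu e^{-\sqrt{B_\nu}/2}\le\kappa/2$ for large $B_0$. Thus all the triplets are admissible.

By condition (b), the series $f=f_0+\sum_\nu\Omega_\nu p_\nu$ converges uniformly on every disc, and $f\in\mathcal F$. Each term vanishes to order $r$ at the points of all earlier blocks. Hence the method, applied to $f$, generates exactly the points constructed.

Given $n$, let $\nu=\lfloor n/M\rfloor+1$. Then $x_n$ is a zero of $\Omega_\nu$. By (16),

$$|x_n-\zeta_\nu|\ge e^{-B_\nu+\sqrt{B_\nu}},\qquad|x^*-\zeta_\nu|\le2Ce^{-B_\nu}.$$

For large $B_0$ it follows that

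$$|x_n-x^*|\ge e^{-B_\nu}\ge\exp(-B_0\theta\cdot\theta^{n/M}).$$

Finally, $\theta^{1/M}\le b-b\varepsilon/(4M)=\bar\rho$. ∎

Proof of Theorem 2. Theorem 5 gives $\rho_r(s)\le\bar\rho$. By (13), the left-hand inequalities in (4) and (5) follow.

For the others take $k=\lfloor(s+1)/2\rfloor\ge s/2$, $f_0(x)=x$, $x_0=0$ and $\kappa$ small. Theorem 3 gives

$$2-\rho_1(s)\le2\bigl(1-(1-2^{-k})^{1/k}\bigr)\le\frac{2}{k(2^k-1)}\le6\,\frac{2^{-s/2}}s .$$

For $r\ge2$, the number $\tau=\tau_{r,k}$ satisfies $\tau\ge r$ and $b-\tau=r\tau^{-k}$. Hence $b-\tau\le r^{1-k}\le1/k$, and $(\tau/b)^k\ge1-1/b=r/b$. It follows that $b-\tau\le b^{1-k}$. Theorem 4 now gives the right-hand inequality in (5). ∎

## III. Applications

Theorem 2 shows how much storage a prescribed order requires. As $\eta\to0$, the least $s$ for which some method of type $(r,s)$ has order $b-\eta$ is

$$2\log_2\frac1\eta-2\log_2\log_2\frac1\eta+O(1)\qquad\text{if } r=1,$$

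$$2\log_b\frac1\eta+O\Bigl(\log\log\frac1\eta\Bigr)\qquad\text{if } r\ge2 .$$

Interpolation at the last $k$ points, in its usual form, stores $b(k-1)+1$ numbers. For the same order it needs $b\log_b(1/\eta)+O(1)$ of them. For small $s$ the orders compare as follows.

| $s$ | $r=1$, interpolation | $r=1$, Theorem 3 | $r=2$, interpolation | $r=2$, Theorem 4 |
|---|---|---|---|---|
| 3 | 1.618 | 1.732 | 2 | 2.732 |
| 5 | 1.839 | 1.913 | 2.732 | 2.920 |
| 7 | 1.928 | 1.968 | 2.920 | 2.974 |

These orders are lower bounds for $\rho_r(s)$. Its exact values are not determined here.

For $k=2$, the method of Theorem 3 alternates the secant step (1) with the step

$$x_{n+2}=x_{n+1}-\frac{\delta f(x_{n-1},x_n)^{-1}f(x_{n+1})}{1-f(x_{n+1})\bigl(f(x_{n-1})^{-1}+f(x_n)^{-1}\bigr)}. \tag{37}$$

Between the two it stores $x_{n+1}$, the slope and the sum of the two reciprocals. When $x_{n-1}=x_n$, (37) becomes the second step of Ostrowski's fourth order method [8]. The modified regula falsi of Anderson and Björck [2] rests on a related correction of the slope.

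Consider the example of [3]:

$$f(x)=x^2-16,\qquad x_{-1}=3,\qquad x_0=3.2 .$$

An affine change of variable places it in $I$. Put $\vartheta_n=(x_n-4)/(x_n+4)$. A secant step gives $\vartheta_{n+1}=\vartheta_n\vartheta_{n-1}$.

For this $f$ we have $f(x_{n+1})=f(x_{n-1})f(x_n)/(x_{n-1}+x_n)^2$, and (37) reduces to

$$x_{n+2}=x_{n+1}-\frac{f(x_{n+1})}{2x_{n+1}}.$$

Hence $\vartheta_{n+2}=\vartheta_{n+1}^2$. The alternating method thus gives $\vartheta_n=63^{-p_n}$, with $p_1,p_2,\ldots=1,2,3,6,9,18,27,54,\dots$ The errors $|x_n-4|$, to three digits, are listed below.

| $n$ | secant method (1) | (1) alternating with (37) |
|---|---|---|
| 1 | $1.29\cdot10^{-1}$ | $1.29\cdot10^{-1}$ |
| 2 | $1.41\cdot10^{-2}$ | $2.02\cdot10^{-3}$ |
| 3 | $2.24\cdot10^{-4}$ | $3.20\cdot10^{-5}$ |
| 4 | $3.95\cdot10^{-7}$ | $1.28\cdot10^{-10}$ |
| 5 | $1.11\cdot10^{-11}$ | $5.12\cdot10^{-16}$ |
| 6 | $5.46\cdot10^{-19}$ | $3.27\cdot10^{-32}$ |
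| 7 | $7.55\cdot10^{-31}$ | $2.09\cdot10^{-48}$ |
| 8 | $5.15\cdot10^{-50}$ | $5.48\cdot10^{-97}$ |

Both methods use one value of $f$ per step and store three numbers. For $n\ge2$ the tabulated errors of the second method lie below the true errors of (1), and hence below every valid error bound for (1).

## REFERENCES

[1] ABELSON, H.: Lower bounds on information transfer in distributed computations. J. Assoc. Comput. Mach. 27, 1980, 384–392.

[2] ANDERSON, N.—BJÖRCK, Å.: A new high order method of regula falsi type for computing a root of an equation. BIT 13, 1973, 253–264.

[3] ARGYROS, I. K.: Error bounds for the secant method. Math. Slovaca 41, 1991, 69–82.

[4] BASU, S.—POLLACK, R.—ROY, M.-F.: Algorithms in Real Algebraic Geometry. 2nd ed., Springer, Berlin, 2006.

[5] BRENT, R.—WINOGRAD, S.—WOLFE, P.: Optimal iterative processes for root-finding. Numer. Math. 20, 1973, 327–341.

[6] COLBROOK, M. J.: Adversarial Wronskians: A proof of the Kung–Traub conjecture. arXiv:2610.40660, 2026.

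[7] KUNG, H. T.—TRAUB, J. F.: Optimal order of one-point and multipoint iteration. J. Assoc. Comput. Mach. 21, 1974, 643–651.

[8] OSTROWSKI, A. M.: Solution of Equations in Euclidean and Banach Spaces. Academic Press, New York, 1973.

[9] POTRA, F. A.: An error analysis for the secant method. Numer. Math. 38, 1982, 427–445.

[10] POTRA, F. A.—PTÁK, V.: Nondiscrete Induction and Iterative Processes. Pitman, Boston, 1984.

[11] RISSANEN, J.: On optimum root-finding algorithms. J. Math. Anal. Appl. 36, 1971, 220–225.

[12] TRAUB, J. F.: Iterative Methods for the Solution of Equations. Prentice-Hall, Englewood Cliffs, 1964.

[13] VAN DEN DRIES, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge, 1998.

[14] WOŹNIAKOWSKI, H.: Maximal stationary iterative methods for the solution of operator equations. SIAM J. Numer. Anal. 11, 1974, 934–949.
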